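# How Much Robustness Can Thresholds Extract from Noise? The Capacity of (α, β)-Threshold Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (α, β)-THRESHOLD SELECTION problem asks for one threshold per gene such that, after discretization, samples of different classes disagree in at least α genes and samples of the same class agree in at least β genes. We ask when this can be achieved on pure noise. For two classes of equal size, $n$ genes and $(\alpha,\beta)=(1,0)$, the answer changes from yes to no at $(1+o(1))\sqrt{2n\ln n}\,2^{n/2}$ samples. We locate the transition with the same precision whenever $\alpha\ge1$, $\alpha+\max\{\alpha,\beta\}$ is below the number of genes used by a constant fraction, and both kinds of pairs have positive density. If only $k$ out of $n\le\exp(k^2)$ genes may be used, this precision is retained for $\beta\le\alpha$, and the transition is located within a constant factor otherwise. We also give a formula for the smallest $(\alpha,\alpha)$-feature set of a two-class dataset with enough nearly perfect genes. It shows that, at the dimensions of the lymphoma experiment for which the problem was introduced, noise typically admits gene subsets only about 3–6% larger than those reported.

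## 1 Introduction

Suppose that a microarray experiment has produced the expression levels of many genes in a collection of labeled samples. An analyst picks some genes and tunes a threshold for each. She finds that the resulting binary patterns tell the classes apart with a great deal of redundancy. Before regarding this as a discovery, she should know whether the same search would have succeeded had the measurements been unrelated to the labels.

Her search was formalized by Cotta, Sloper and Moscato [1]. Combining its two stages gives the following problem.

**(α, β)-$k$-THRESHOLD SELECTION**

- **Input:** An $m\times n$ real matrix (rows are samples, columns are genes), a class label for each row, and integers $\alpha,\beta\ge0$ and $k\le n$.
- **Question:** Are there a set $S$ of $k$ columns and thresholds $t_j$, $j\in S$, such that, after entries above their threshold become 1 and the others become 0,
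  - any two rows with different labels disagree in at least $\alpha$ columns of $S$, and
  - any two rows with the same label agree in at least $\beta$ columns of $S$?

Adding a column never hurts, so asking for at most $k$ columns is equivalent. The case $k=n$ is (α, β)-THRESHOLD SELECTION, which is proved NP-complete in [1]. The same paper minimizes $k$ with an evolution strategy. Our question is: *for how many samples of pure noise is the answer yes?* We call this number the *capacity*, after Cover's question for linear classifiers [2].

The closest earlier work that we know deals with only part of this situation. Boros et al. [3] study small separating feature sets in random binary data, which is the case $(\alpha,\beta)=(1,0)$ with no thresholds to choose. If both genes and thresholds are fixed, one is asking about the distances in a random code [4]. Har-Peled and Jones [5] separate random points by many hyperplanes in fixed dimension, whereas here the dimension grows and each axis is cut once. Ben-Dor, Friedman and Yakhini [6] compare the best threshold of each individual gene with a null model. We know of no previous result on choosing all the thresholds jointly in random data.

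We will show that joint choice has a precise value. Under the assumptions of Sect. 2, and for $\beta\le\alpha$, the search succeeds until the best choice made in advance would violate $k\ln(n/k)+\frac12k\ln k$ pairs on average. The first term comes from selecting genes. The second comes from the thresholds, each of which has about $\sqrt k$ useful and essentially different positions. Sections 3 and 4 contain the proof. Section 5 treats values of α and β comparable to $k$, and revisits the experiment in [1].

## 2 The (α, β)-$k$-Threshold Selection Problem on Noise

A matrix is *noise* if its entries are independent and those in each column share a continuous distribution. The labels are fixed in advance. Only the order within columns matters, so we take all entries uniform in $[0,1]$.

A *candidate* is a choice $(S,t)$. Thresholds that make a column constant are allowed, as in [1]. A pair of rows is *mixed* if its labels differ, and *pure* otherwise. Let $N_{\ne}$ and $N_=$ be the numbers of such pairs. A discretized column *serves* a mixed pair if the two bits differ, and a pure pair if they are equal. A mixed (pure) pair is *violated* if fewer than α (β) columns serve it. A *solution* is a candidate with no violated pair.

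Let $\mathrm{Bin}(d)$ be the number of heads in $d$ fair coin tosses. For $0\le d\le k$, put
$$a_d=\Pr[\mathrm{Bin}(d)<\alpha],\qquad b_d=\Pr[\mathrm{Bin}(d)>k-\beta],\qquad \lambda_d=N_{\ne}a_d+N_=b_d .$$
Thus $\lambda_d$ is the expected number of violated pairs when $d$ columns are cut at $1/2$ and the other $k-d$ are made constant. Define
$$\lambda=\min_{0\le d\le k}\lambda_d,\qquad \ell=k-\max\{\beta-\alpha,0\},\qquad A=a_\ell .$$

We fix $\gamma\in(0,1/2)$ and let $k\to\infty$. Implicit constants depend only on γ, and *w.h.p.* means with probability tending to 1. Until the end of Sect. 4 we assume:

- **A1.** $\alpha\ge1$ and $\alpha+\max\{\alpha,\beta\}\le(1-\gamma)k$.
- **A2.** $N_{\ne}\ge\gamma m^2$, and if $\beta>\alpha$ then also $N_=\ge\gamma m^2$.
- **A3.** $k\le n\le\exp(k^2)$.

The number of classes is arbitrary.

**Theorem 1.** *Assume A1–A3 and fix $\varepsilon>0$.*

1. *If $\lambda\le(1-\varepsilon)\left(\ell\ln\frac nk+\frac\ell2\ln k\right)$, then noise has a solution w.h.p.*
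2. *If $\lambda\ge(1+\varepsilon)\left(k\ln\frac nk+\frac\ell2\ln k\right)$, then noise has no solution w.h.p.*

For (α, β)-THRESHOLD SELECTION we have $k=n$, so the transition occurs at $\lambda\sim\frac\ell2\ln n$. The bounds also match if $\beta\le\alpha$, or if $n=k^{1+o(1)}$. For given densities of mixed and pure pairs, λ is proportional to $m^2$. Hence the capacity is determined within a factor $1+o(1)$ in all these cases. In the remaining case it is determined within a constant factor, since A1 gives $\ell\ge\gamma k$.

**Corollary 1.** *Assume A1 and A3, and let there be two classes of equal size. In each case below, noise has a solution w.h.p. if $m\le(1-\varepsilon)m^*$, and has none w.h.p. if $m\ge(1+\varepsilon)m^*$:*

- *$k=n$, $(\alpha,\beta)=(1,0)$, and $m^*=\sqrt{2n\ln n}\;2^{n/2}$;*
- *$\alpha=\beta$, and $m^*=\sqrt{2k\ln(n/\sqrt k)\,/\Pr[\mathrm{Bin}(k)<\alpha]}$.*

## 3 Counting Violated Pairs

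We first study one candidate at a time. By A1 and Hoeffding's bound,
$$\ell-2\alpha\ge\gamma k,\qquad \ell-k+\beta=\min\{\alpha,\beta\},\qquad 2^{-k}\le A\le e^{-\gamma^2k/2}.\tag{1}$$
By the symmetry of $\mathrm{Bin}(\ell)$, we have $b_\ell\le A$, with equality if $\beta\ge\alpha$.

For a candidate $(S,t)$, let $w_j=4t_j(1-t_j)\in[0,1]$. Let $Z$ be a sum of independent Bernoulli variables with means $w_j$. Two rows disagree in column $j$ with probability $w_j/2$, so their Hamming distance is distributed as $\mathrm{Bin}(Z)$. A mixed pair is therefore violated with probability $\mathbb E a_Z$, and a pure pair with probability $\mathbb E b_Z$. The expected number of violated pairs is
$$\lambda(t)=\mathbb E\lambda_Z\ge\lambda.\tag{2}$$

The best choice made in advance turns out to halve about $\ell$ columns and make the rest constant. Constant columns are also how β is met in the NP-hardness reduction of [1]. We measure the distance from such a choice by
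$$\psi(t)=\min_{T\subseteq S,\ |T|=\ell}\Big(\sum_{j\in T}(1-w_j)+\sum_{j\in S\setminus T}w_j\Big).$$

**Lemma 1.** *There is a constant $c>0$ such that, for large $k$:*

*(a) $\gamma m^2A\le\lambda\le m^2A$, and every $d$ with $\lambda_d=\lambda$ satisfies $|d-\ell|=O(1)$.*

*(b) For every candidate, one of the two kinds of pairs has at least $\gamma m^2$ members and violation probability at least $\frac12Ae^{c\psi(t)}$.*

*Proof.* For $0\le i<d$,
$$\frac{\Pr[\mathrm{Bin}(d-1)=i]}{\Pr[\mathrm{Bin}(d)=i]}=1+\frac{d-2i}{d}.$$
Suppose that $|d-\ell|\le\gamma k/2$. If $i<\alpha$, this ratio is at least $1+\gamma/2$, so $a_{d-1}\ge(1+\gamma/2)a_d$. If $\beta>\alpha$ and $i>k-\beta=\ell-\alpha$, the ratio is at most $1-\gamma/2$, so $b_d\ge(1+\gamma/2)b_{d-1}$.

Over the whole range, $a_d$ is nonincreasing, $b_d$ is nondecreasing, and $\min\{|d-\ell|,\lfloor\gamma k/2\rfloor\}\ge\gamma|d-\ell|/3$. With $\theta=\frac\gamma3\ln(1+\gamma/2)$, we obtain
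$$a_d\ge Ae^{\theta(\ell-d)}\quad(d\le\ell),\qquad b_d\ge Ae^{\theta(d-\ell)}\quad(\ell<d\le k).$$
The second range is nonempty only if $\beta>\alpha$. By A2, $\lambda_d\ge\gamma m^2Ae^{\theta|d-\ell|}$. Since $\lambda_\ell\le m^2A$, part (a) follows.

For (b), it now suffices to prove $\mathbb Ee^{\theta|Z-\ell|}\ge e^{c\psi(t)}$. Put $\delta=|\mathbb EZ-\ell|$ and $v=\sum_jw_j(1-w_j)$. Rounding $(w_j)$ to a nearest binary vector moves it by at most $2v$ in the 1-norm. The number of ones then differs from $\ell$ by at most $\delta+2v$. Hence $\psi(t)\le\delta+4v$.

For a centered variable $Y$ with $|Y|\le1$, we have $\mathbb Ee^{\theta Y}\ge1+\theta^2\mathbb EY^2/3\ge\exp(\theta^2\mathbb EY^2/4)$. Choosing the sign to be that of $\mathbb EZ-\ell$, independence gives
$$\mathbb Ee^{\theta|Z-\ell|}\ge\mathbb Ee^{\pm\theta(Z-\ell)}\ge e^{\theta\delta+\theta^2v/4}\ge e^{\theta^2\psi(t)/16}.\qquad\square$$

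The probability that a candidate is a solution is very small, so we need a Poisson approximation with small relative error. The next lemma is a simple relative of Suen's inequality [7]. Its proof is the usual induction for the Lovász local lemma [8].

**Lemma 2.** *For each pair $e$ of $m$ independent rows, let $B_e$ be an event determined by those two rows. Suppose that $\Pr[B_e]\le q$, that $\Pr[B_e\cap B_f]\le q^2$ whenever $e\ne f$ share a row, and that $12mq\le1$. Then*
$$\ln\Pr[\text{no }B_e\text{ occurs}]=-\sum_e\Pr[B_e]+O(m^3q^2).$$

*Proof.* For a set $F$ of pairs, let $\bar F$ be the event that no $B_f$ with $f\in F$ occurs. We show by induction on $|F|$ that $\Pr[\bar F]>0$, and that every event $E$ determined by at most three rows satisfies
$$\Pr[E\mid\bar F]\le\frac{\Pr[E]}{1-6mq}\le2\Pr[E].$$
Positivity follows from the induction hypothesis, since $2q<1$. Let $F_1$ consist of the pairs of $F$ meeting the rows of $E$, and let $F_2=F\setminus F_1$. The event $E$ is independent of $\bar F_2$, which settles the case $F_1=\emptyset$. Otherwise, induction gives $\Pr[\bar F_1\mid\bar F_2]\ge1-3m\cdot2q$, and the bound follows.

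Now take $E=B_e$ with $e\notin F$. We get $\Pr[B_e\mid\bar F]\le\Pr[B_e]+12mq^2$. In the other direction,
$$\Pr[B_e\mid\bar F]\ge\Pr[B_e\cap\bar F_1\mid\bar F_2]\ge\Pr[B_e]-\sum_{f\in F_1}\Pr[B_e\cap B_f\mid\bar F_2]\ge\Pr[B_e]-4mq^2.$$
Hence $\ln(1-\Pr[B_e\mid\bar F])=-\Pr[B_e]+O(mq^2)$. Summing along any ordering of the pairs completes the proof. $\square$

Call a candidate *near* if $\psi(t)\le k^{2/3}$.

**Lemma 3.** *For a near candidate and a pair of either kind, let $g(x)$ be the probability of violation given that one of the two rows equals $x$. Then $\mathbb Eg^2\le A^2e^{o(k)}$, uniformly over near candidates.*

*Proof.* Let $T$ attain $\psi(t)$. Since $1-w_j=(1-2t_j)^2$, the Cauchy–Schwarz inequality gives $\sum_{j\in T}|1-2t_j|\le k^{5/6}$. Every binary pattern on $T$ therefore has probability at most $2^{-\ell}\exp(k^{5/6})$.

In a column $j\notin T$, the less likely bit has probability at most $w_j$. Call a row *exceptional* if it has at least $r=\lceil k/\sqrt{\ln k}\rceil$ such bits. This has probability at most $(ek^{2/3}/r)^r\le4^{-k}\le A^2$.

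Two nonexceptional rows differ in at most $2r$ columns outside $T$. If they form a violated mixed pair, they disagree in fewer than α columns of $T$. If they form a violated pure pair, they agree in fewer than $\ell-k+\beta+2r\le\alpha+2r$ columns of $T$. In both cases, the pattern of the second row on $T$ lies in a Hamming ball of radius $\alpha-1+2r$ determined by the first row. This ball has at most
$$2^\ell A\sum_{i\le2r}\binom\ell i=2^\ell Ae^{o(k)}$$
points. Thus $g(x)\le Ae^{o(k)}+A^2$ for nonexceptional $x$. Exceptional rows contribute at most $A^2$ to $\mathbb Eg^2$. $\square$

Suppose now that $m^2A\le k^5$, and let $u,u'$ be near candidates. Let $B_e$ be the event that $u$ violates $e$, or alternatively that at least one of $u,u'$ does. Condition on the shared row and use Lemma 3 and the Cauchy–Schwarz inequality. This shows that Lemma 2 applies with $q=Ae^{o(k)}$, and both $mq$ and $m^3q^2$ are $o(1)$ by (1). Consequently,
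$$\begin{aligned}\Pr[u\text{ is a solution}]&=(1+o(1))\,e^{-\lambda(u)},\\ \Pr[u,u'\text{ are solutions}]&=(1+o(1))\,e^{-\lambda(u)-\lambda(u')+\kappa(u,u')}.\end{aligned}\tag{3}$$
Here $\lambda(u)$ is the expectation in (2), and $\kappa(u,u')$ is the expected number of pairs violated by both candidates.

## 4 Locating the Capacity

Two scales govern the proof. All the central thresholds can be moved by about $1/\sqrt k$ before the expected number of violations changes appreciably. Moving them by little more than $1/k$ already changes which pairs are violated. The ratio of these scales is the $\sqrt k$ in Theorem 1.

The converse must also exclude very unbalanced thresholds. For these, the expected number of violations may be due to a few unlikely rows. The following lemma removes that difficulty. We use the bounded differences inequality [9]: if $f$ is 1-Lipschitz on a uniform Hamming cube of dimension at most $k$, then each of the events $f\ge\mathbb Ef+s$ and $f\le\mathbb Ef-s$ has probability at most $e^{-2s^2/k}$.

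**Lemma 4.** *Let $G\ge2$, and let $x,y\in\{0,1\}^k$ be independent with a common product distribution $\nu$ whose bit probabilities lie in $\{0,1\}\cup[1/G,1-1/G]$. Let $x\sim y$ be a relation depending only on Hamming distance, with probability $p>0$. Put*
$$g(x)=\nu\{y:x\sim y\},\qquad K=2G^{2\sqrt k},\qquad L=\{x:g(x)\le K\sqrt p\}.$$
*Then $\Pr[x\sim y,\ x\in L,\ y\in L]\ge p/12$.*

*Proof.* Let $L_0=\{x:g(x)\le2\sqrt p\}$. By Markov's inequality, both $x$ and $y$ lie outside $L_0$ with probability at most $(\sqrt p/2)^2=p/4$. By symmetry, $\Pr[x\in L_0\mid x\sim y]\ge3/8$.

Given $x\sim y$, condition further on the set $J$ of coordinates where $x$ and $y$ differ, and on their common values elsewhere. Then $x$ is uniform on a subcube $C$, and $y$ is its antipode in $C$. With conditional probability at least $(3/8-1/4)/(3/4)=1/6$, the set $L_0$ occupies at least a quarter of $C$.

Fix such a subcube, and let $f$ be the distance to $L_0\cap C$. Since $e^{-2}<1/4$, the bounded differences inequality gives $\mathbb Ef<\sqrt k$, and then $\Pr[f>2\sqrt k]<1/4$. With probability at least $1/2$, both $x$ and $y$ are therefore within $2\sqrt k$ of $L_0\cap C$.

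Flipping a coordinate $j\in J$ in both arguments preserves $\sim$. Coordinate $j$ is not deterministic under $\nu$, so the flip changes the $\nu$-probability of any point by a factor of at most $G$. It therefore changes $g$ by a factor of at most $G$. Hence all points of $C$ within $2\sqrt k$ of $L_0\cap C$ belong to $L$. $\square$

*Proof of Theorem 1.*

**(Existence.)** Here $\lambda\le k\ln n\le k^3$, so (3) is available by Lemma 1(a). Choose $d$ with $\lambda_d=\lambda$, and take $k$ disjoint blocks of $\lfloor n/k\rfloor$ columns. From each of the last $k-d$ blocks, take one fixed column and make it constant. From each of the first $d$ blocks, choose a *letter*. A letter consists of a column of the block and a threshold
$$\tfrac12+ih,\qquad 0\le i<\lfloor\sqrt k/\ln^4k\rfloor,\qquad\text{where }h=(\ln^3k)/k.$$
The number $Q$ of letters per block satisfies $\ln Q=\ln(n/k)+\frac12\ln k-O(\ln\ln k)$. Every letter has $1-w_j\le4/(k\ln^2k)$. Each word of $d$ letters defines a candidate, and it is near because $|d-\ell|=O(1)$.

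Put $r=\lfloor k/\ln k\rfloor$. The greedy Gilbert–Varshamov construction gives a set $\mathcal C$ of at least $Q^d/(2^dQ^r)$ words, any two of which differ in more than $r$ positions. Thus
$$\ln|\mathcal C|\ge(1-o(1))\Big(\ell\ln\frac nk+\frac\ell2\ln k\Big).\tag{4}$$

*Claim (1).* Every $u\in\mathcal C$ has $\lambda(u)\le(1+o(1))\lambda$.

*Proof.* We have $Z\le d$, $a_{i-1}\le2a_i$ and $b_{i-1}\le b_i$. By (2),
$$\lambda(u)\le\lambda\,\mathbb E2^{d-Z}=\lambda\prod_{j\le d}(2-w_j)\le\lambda e^{4/\ln^2k}.$$

*Claim (2).* Distinct $u,u'\in\mathcal C$ have $\kappa(u,u')=o(1)$, uniformly.

*Proof.* Fix a pair of rows. Let $\xi_j$ and $\xi'_j$ indicate that the $j$th letters of $u$ and $u'$ serve it. The vectors $(\xi_j,\xi'_j)$ are independent over $j$. Put $\alpha'=\alpha+|d-\ell|$. By (1), violation by $u$ implies $\sum_{j\le d}\xi_j\le\alpha'$ for either kind of pair, and likewise for $u'$.

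Let $z=\alpha'/(d-\alpha')$, so that $0<z\le1-\gamma/2$ for large $k$. Since $\Pr[\xi_j=1]\ge w_j/2$,
$$\mathbb Ez^{\xi_j}\le\frac{1+z}2+\frac2{k\ln^2k},$$
and the same bound holds for $\xi'_j$. Moreover,
$$z^{(\xi_j+\xi'_j)/2}=\tfrac12\big(z^{\xi_j}+z^{\xi'_j}\big)-\tfrac12(1-\sqrt z)^2\,\mathbf 1[\xi_j\ne\xi'_j].$$

If the $j$th letters differ, then $\Pr[\xi_j\ne\xi'_j]\ge h$. For different columns this probability is $1/2+o(1)$. For the same column, it is the probability that exactly one of the two entries lies between the two thresholds, which is at least $2h(1-h)$.

By Markov's inequality, both candidates violate the pair with probability at most
$$z^{-\alpha'}\prod_{j\le d}\mathbb Ez^{(\xi_j+\xi'_j)/2}\le z^{-\alpha'}\Big(\frac{1+z}2\Big)^de^{o(1)-\Omega(rh)}.$$
The largest term in the expansion of $(1+z)^d$ is $\binom d{\alpha'}z^{\alpha'}$. Since $|d-\ell|=O(1)$,
$$z^{-\alpha'}\Big(\frac{1+z}2\Big)^d\le(d+1)\binom d{\alpha'}2^{-d}\le k^{O(1)}\binom\ell{\alpha-1}2^{-\ell}\le k^{O(1)}A.$$
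As $rh\sim\ln^2k$, we get $\kappa(u,u')\le m^2A\,k^{O(1)}e^{-\Omega(\ln^2k)}=o(1)$. This proves the claim.

Let $W$ count the solutions in $\mathcal C$. By (3), (4) and Claim (1), $\mathbb EW\to\infty$. By (3) and Claim (2), $\mathbb EW^2\le\mathbb EW+(1+o(1))(\mathbb EW)^2$. Chebyshev's inequality gives $W>0$ w.h.p.

**(Nonexistence.)** We may assume $m^2A\le k^5$. Otherwise, retain $m'=\lceil k^2/\sqrt A\rceil$ rows. For a random choice of these rows, the fraction of mixed pairs has its original value as mean, and has variance $O(1/m')$. Some choice therefore satisfies A2 with $\gamma/2$ in place of γ. Its value of λ is at least $\gamma k^4/2$, which still satisfies the hypothesis. A solution for all rows is also a solution for the retained rows.

Put $G=\lceil k\ln k\rceil$. A *box* consists of a set $S$ of $k$ columns and, for each $j\in S$, an interval $[i_j/G,(i_j+1)/G]$ with $0\le i_j<G$. Every candidate lies in a box, and there are $\exp(O(k\ln n))$ boxes.

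A row is *clean* for a box if none of its $k$ entries lies in the corresponding interval. This has probability $\eta=(1-1/G)^k=1-o(1)$. The bits of a clean row are the same throughout the box. Given that the row is clean, they are distributed exactly as the bits of an unconditioned row under the thresholds $t_j=i_j/(G-1)$. We assign this vector $t$ to the box.

A pair *blocks* the box if it is violated and both its rows are clean. A blocked box contains no solution. The expected number of blocking pairs is $\eta^2\lambda(t)$. If $t$ is near, the bound of Lemma 3 also holds for blocking, so Lemma 2 gives
$$\Pr[\text{the box is not blocked}]\le2e^{-\eta^2\lambda(t)}.\tag{5}$$

*Claim (3).* W.h.p. every box with $\psi(t)\le\ln k$ is blocked.

*Proof.* There are at most $(en/k)^k2^k$ choices for $S$ and for the set $T$ attaining $\psi(t)$. The integers $|2i_j-G+1|$, $j\in T$, have sum at most $G\sqrt{k\ln k}$. The integers $\min\{i_j,G-1-i_j\}$, $j\notin T$, have sum at most $G\ln k$. Each of these integers determines $i_j$ up to two choices.

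There are at most $(e(1+R/s))^s$ vectors of $s$ nonnegative integers with sum at most $R$. Apply this with $s=\ell$ to the first family, and with $s=k$ to the second family padded with zeros. The number of boxes in the claim is at most
$$\exp\Big(k\ln\frac nk+\frac\ell2\ln k+O(k\ln\ln k)\Big).$$
The claim follows from (2), (5) and the union bound.

*Claim (4).* W.h.p. every box with $\ln k<\psi(t)\le k^{2/3}$ is blocked.

*Proof.* The hypothesis gives $\lambda\ge\frac\gamma2k\ln n$. By Lemma 1, $\lambda(t)\ge\frac\gamma2k^c\lambda$. Hence (5) is at most $\exp(-\Omega(k^{1+c}\ln n))$, which permits a union bound over all boxes.

*Claim (5).* W.h.p. every box with $\psi(t)>k^{2/3}$ is blocked.

*Proof.* Take the kind of pair supplied by Lemma 1(b), and let $p$ be its violation probability under $t$. Since $m^2A\ge\lambda\ge2$, we have $m\sqrt p\ge\exp(ck^{2/3}/2)$.

There are two disjoint sets of at least $\gamma m/2$ rows such that all pairs between them are of this kind. For mixed pairs, take a bipartition of the classes that splits at least half of the mixed pairs. For pure pairs, halve the largest class, which has at least $2\gamma m$ rows.

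Apply Lemma 4 with $\sim$ meaning violation, and take $m_0=\lceil K/\sqrt p\rceil$ rows from each set. Let $Y$ count the blocking pairs between them whose two patterns lie in $L$. Each pair is counted with the same probability $p'\ge\eta^2p/12\ge p/24$. Two pairs sharing a row are both counted with probability at most $p'K\sqrt p$. Thus
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\frac1{m_0^2p'}+\frac{2K\sqrt p}{m_0p'}\le73,$$
and $\Pr[Y>0]\ge1/73$.

Since $K=\exp(O(\sqrt k\ln k))$, there is room for $\lfloor\gamma m/(2m_0)\rfloor\ge k^4$ such trials on disjoint rows. The box is unblocked with probability at most $e^{-k^4/73}$. By A3 there are only $e^{O(k^3)}$ boxes, which proves the claim.

Claims (3)–(5) cover all boxes, and the theorem follows. $\square$

*Proof of Corollary 1.* In the first case, $\ell=n$ and $\lambda=m^22^{-n}/4$.

In the second case $\ell=k$, and it suffices to show that $\lambda=\lambda_k=\binom m2A$. By Lemma 1(a), a minimizer is $d=k-i$ with $i=O(1)$. Let $F$ be the distribution function of $\mathrm{Bin}(d)$. Then $a_d=F(\alpha-1)$, $b_d=F(\alpha-1-i)$ and $A=\mathbb EF(\alpha-1-\mathrm{Bin}(i))$. Since $F$ is convex on the integers below $d/2$, we have $A\le(a_d+b_d)/2$. Finally, $N_{\ne}\ge N_=$ and $a_d\ge b_d$, so $\lambda_d\ge\binom m2A$. $\square$

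For comparison, suppose that $k=n$ in Corollary 1 and that all thresholds are frozen at $1/2$. By (3), this choice fails w.h.p. as soon as $\lambda\to\infty$. Searching the thresholds thus multiplies the capacity by a factor of order $\sqrt{n\ln n}$.

## 5 High Redundancy and the Lymphoma Experiment

Assumption A1 marks a real boundary. Below it, the capacity is exponential in $k$. Above it, the capacity is at most logarithmic in $n/k$.

Throughout this section there are two classes, labeled 0 and 1. A gene is *perfect* if some threshold turns it into the label vector or its complement. It *errs only at sample $i$* if some threshold does so with exactly entry $i$ wrong. These are the two lowest levels of the misclassification score used in [6]. Both proofs below use double counting in the manner of Plotkin's bound [10].

**Theorem 2.** *Suppose that both classes have at least $\gamma m$ samples, that $\alpha,\beta\le k\le n$, and that $\alpha+\max\{\alpha,\beta\}\ge(1+\gamma)k$. There is a constant $C=C(\gamma)$ such that, as $k\to\infty$, noise has a solution w.h.p. if $m\le\log_2(n/k)$, and has none w.h.p. if $m\ge C\ln(en/k)$.*

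*Proof.* Each gene is independently perfect with probability at least $2^{1-m}$. If $m\le\log_2(n/k)$, the expected number of perfect genes is at least $2k$. W.h.p. there are $k$ of them, and these form a solution.

For the converse, let $f_0$ and $f_1$ be the fractions of ones that a discretized column has in the two classes, and put $\Delta=|f_0-f_1|$. The column serves a fraction $x=f_0+f_1-2f_0f_1$ of the mixed pairs. The fraction of pure pairs it serves, averaged over the two classes, is at most $y=1-f_0(1-f_0)-f_1(1-f_1)$. We have
$$x+y=1+\Delta^2,\qquad 2x=1-(1-2f_0)(1-2f_1)\le1+\Delta^2.$$
Summing over the columns of a solution gives $\alpha+\max\{\alpha,\beta\}\le k+\sum_{j\in S}\Delta_j^2$. Hence at least $r=\lceil\gamma k/2\rceil$ columns have $\Delta_j^2\ge\gamma/2$.

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [11] states that the empirical distribution function of $s$ independent samples deviates from the true one by at least $\delta$ somewhere with probability at most $2e^{-2s\delta^2}$. Thus a column admits a threshold with $\Delta^2\ge\gamma/2$ with probability at most $q=4e^{-\gamma^2m/4}$. The probability that $r$ columns do so is at most $(enq/r)^r$, which is at most $2^{-r}$ for large enough $C$. $\square$

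The experiment in [1] has $\alpha=\beta>0.8k$, so it lies on this side of the boundary. In that situation the optimum can often be written down. The next statement is deterministic.

**Theorem 3.** *Let $\alpha=\beta\ge1$, and consider a two-class dataset with $m\ge3$ samples and exactly $\rho$ perfect genes. Put $s=\lceil\max\{\alpha-\rho,0\}/(m-2)\rceil$. Every solution uses at least $\alpha+2s$ genes. This bound is attained if there are disjoint sets $E_1,\dots,E_m$ of $s$ imperfect genes each, such that the genes in $E_i$ err only at sample $i$.*

*Proof.* Take a solution with $\alpha+v$ genes, where necessarily $v\ge0$. Add the label vector modulo 2 to each discretized column. A column now serves a pair exactly when its two entries agree. Hence all rows are at mutual distance at most $v$. At least $\alpha+v-\rho$ columns are nonconstant.

Arrange the rows in a cycle, with those of even weight consecutive, and sum the $m$ distances between neighbors. Each nonconstant column contributes at least 2. At most two of the distances are odd. Therefore
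$$\alpha+v-\rho\le m\lfloor v/2\rfloor+(v\bmod2)=v+(m-2)\lfloor v/2\rfloor,$$
which gives $v\ge2s$.

If $s=0$, any α perfect genes attain the bound. Otherwise, take all perfect genes and any $\alpha-\rho+2s\le ms$ genes from $E_1\cup\dots\cup E_m$. A pair $\{i,i'\}$ is served by all of them except those in $E_i\cup E_{i'}$, and hence by at least α. $\square$

The dataset used in [1], drawn from Alizadeh et al. [12], has 2984 genes and two classes of four samples.

**Corollary 2.** *For noise of these dimensions, $\rho$ is binomial with parameters $2984$ and $1/35$. With probability greater than $0.999$, we have $\rho\ge48$, and for every $\alpha=\beta$ between $1$ and $300$ the smallest solution has exactly*
$$\alpha+2\left\lceil\frac{\max\{\alpha-\rho,0\}}6\right\rceil$$
*genes.*

*Proof.* Sorting a column produces one of 70 equally likely label sequences. Two of them are perfect. Fourteen are imperfect but admit a threshold with one error. They are 10000111, 01000111, 00100111, 00010111, 00011011, 00011101, 00011110, and their complements.

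Assign each gene of the latter kind to a sample at which it can err alone, breaking ties at random. By symmetry, the number assigned to a given sample is binomial with parameters $2984$ and $1/40$.

A binomial variable of mean $\mu$ is at most $x<\mu$ with probability at most $e^{x-\mu}(\mu/x)^x$. This gives $\Pr[\rho\le47]<4\cdot10^{-5}$. Likewise, some sample receives at most 41 genes with probability less than $9.4\cdot10^{-4}$. Outside these two events, $s\le(300-48)/6=42$, and Theorem 3 applies. $\square$

Here $\rho$ has mean 85.3 and standard deviation 9.1. Table 1 compares the resulting sizes with those in [1].

**Table 1.** Sizes of gene subsets. The last two rows follow from Corollary 2 and involve no simulation.

| $\alpha=\beta$ | 100 | 200 | 300 |
|---|---|---|---|
| Lymphoma data, fixed thresholds, greedy [1] | 129 | 292 | 452 |
| Lymphoma data, evolution strategy, mean [1] | 100 | 227.3 | 360.5 |
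| Noise, optimum at the typical value $\rho=85$ | 106 | 240 | 372 |
| Noise, upper bound with probability $>0.999$ | 118 | 252 | 384 |

With optimal thresholds, noise beats the fixed-threshold baseline obtained on the real data, and typically comes within about 6% of the evolution strategy. Theorem 3 also suggests an explanation for the growth of the reported sizes. They increase by 133.2 genes between $\alpha=200$ and $\alpha=300$, while the formula has slope $m/(m-2)=4/3$.

It does not follow that the lymphoma data lack signal. A mean size of 227.3 means that some run used at most 227 genes for $\alpha=200$, and Theorem 3 then forces $\rho\ge122$. This is about four standard deviations above the mean for independent noise. The evidence of signal lies in this excess, since robust subsets of nearly the same size would exist without it.

## 6 Conclusions

Under A1 and A2, we have determined the capacity of (α, β)-THRESHOLD SELECTION within a factor $1+o(1)$. The same precision holds when $k$ out of $n\le\exp(k^2)$ genes are selected, provided that $\beta\le\alpha$ or $n=k^{1+o(1)}$. For two classes of comparable size, the capacity falls from exponential to at most logarithmic across the boundary $\alpha+\max\{\alpha,\beta\}=k$. These statements are asymptotic, and their error terms decay slowly. Theorem 3 and Corollary 2, in contrast, apply at the size of an actual experiment.

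Several questions remain. When $\beta-\alpha$ is proportional to $k$ and $n$ is polynomially larger than $k$, we have obtained the capacity only within a constant factor. We have not treated the window $\alpha+\max\{\alpha,\beta\}=k\pm o(k)$, or noise with correlated genes. Finally, our existence proof is not constructive. We do not know whether an evolution strategy, or any other efficient method, can find thresholds all the way up to the capacity.
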